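# Learning in Time-Varying Games without Communication: The Optimal Exponent Tends to 1/4 as Players Are Added

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-player zero-sum game with second-order payoff variation at most $V$, vector feedback suffices for an average duality gap of $O((V/T)^{1/4})$ (Anonymous, 2026). We study how far this guarantee can be improved and extended. We consider games of fixed size, payoff sequences chosen in advance, and players who may share randomness but cannot exchange messages.

When $V$ is known, the optimal exponent of $V/T$ for the average Nash gap in $N$-player games is $1/4+\Theta(1/N)$. Thus $1/4$ can be beaten for each $N$, but no larger exponent holds for all $N$. For polymatrix games with at least four players, the optimal exponent is exactly $3/8$ if the variation is spread evenly over time or the games are acyclic. For acyclic polymatrix games with at least four players and unknown $V$, it is exactly $1/\sqrt8$. The lower bounds are unconditional and use two actions per player.

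## 1 Introduction

Players in a changing game must keep their strategies near an equilibrium that they cannot observe. Under vector feedback, a player sees what each of its actions would have earned in the last round. It sees neither the strategies nor the payoffs of the others.

For two-player zero-sum games, Zhang et al. (2022) gave guarantees involving several measures of nonstationarity. Anonymous (2026) showed that a known bound $V$ on the second-order payoff variation is enough. Periodic probing achieves average duality gap $O((V/T)^{1/4})$, and every algorithm incurs $\Omega((V/T)^{1/2})$. That work asks about the gap between these rates, the need to know $V$, and richer classes of games.

Its lower bound holds even when the whole game is revealed after each round, so it detects no cost of learning from private feedback. This suggests the following question.

> *Is the exponent $1/4$ a feature of one algorithm, or a limit for players who see only their own feedback?*

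### 1.1 Our results

We measure performance by the average Nash gap, which is the duality gap in two-player zero-sum games. Throughout, the size of the game is fixed, the payoff sequence is chosen in advance, and shared randomness is allowed.

**Theorem 1.1** (Informal; formal version in Corollary 3.6). *When $V$ is known, the optimal exponent $\gamma_N$ of $V/T$ in $N$-player games satisfies*
$$\frac14+\frac{3}{16N+4}\le\gamma_N\le\frac14+\frac{1+o(1)}{2N}.$$
*Moreover $\gamma_3\le2/5$, so the square-root rate already fails with three players.*

Players who pool their feedback attain exponent $1/2$ for every $N$ (Observation 3.1). The loss is therefore caused by the lack of communication. For pairwise interactions we determine it exactly.

**Theorem 1.2** (Informal; formal versions in Theorems 3.2, 3.4 and 4.1). *Consider polymatrix games with at least four players and known $V$. If payoffs change by at most $\sqrt{V/T}$ per round, the minimax average Nash gap is $\widetilde\Theta((V/T)^{3/8})$. If the games are acyclic, it is $\Theta((V/T)^{3/8})$ however the variation is distributed.*

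Knowing the variation is worth a polynomial factor.

**Theorem 1.3** (Informal; formal versions in Theorems 4.1 and 4.2). *In acyclic polymatrix games with at least four players, the optimal exponent for learners that are not given $V$ is $1/\sqrt8\approx0.354$.*

For two-player zero-sum games of fixed size, our upper bounds raise the exponent from $1/4$ to $1/3$, and to $3/8$ when the variation is spread evenly. Our lower bounds need at least three players and do not settle that case.

**Why do more players make learning harder?** A player whose payoffs drift slowly passes through indifference, where it can change strategy cheaply. A second player who responds to it has an indifference point that the first does not know, and so must switch faster. A few steps along such a chain, players must jump between pure actions. Anyone affected by a jump needs advance warning, and a warning can only be sent by playing a suboptimal action. The exponents balance the costs of delay, warning and surprise.

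### 1.2 Related work

The closest work is Anonymous (2026), whose feedback model, variation measure and block structure we use. Duvocelle et al. (2023) track equilibria of strongly monotone games. Anagnostides et al. (2023) treat zero-sum polymatrix games and correlated equilibria, with bounds that involve the movement of equilibria. Crippa et al. (2025) track coarse correlated equilibria.

For fixed games, Hart & Mas-Colell (2006) and Babichenko (2012) study what uncoupled dynamics can reach, and Hart & Mansour (2007) prove communication lower bounds exponential in $N$. Our bounds instead concern the exponent of $V/T$ at fixed $N$.

Several ingredients have precedents. Costly signalling through actions goes back to Witsenhausen (1968) and is common in multiplayer bandits (Boursier & Perchet, 2019; Gan, 2026). Cai et al. (2025) use linearity to recover the feedback of a profile that is never played. Our search step adapts the halving method (Littlestone, 1988; Hegedűs, 1995). The last step of our lower bound is Le Cam's two-point argument.

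## 2 Preliminaries

**Notation.** There are $N\ge2$ players with at most $n$ actions each. Hidden constants depend on $N$ and $n$, and tildes also hide powers of $\log(T/V)$. Distances between payoff tables or feedback vectors are in the maximum norm.

**Time-varying games.** Player $i$ has utility $u_{i,t}$ in round $t$, with values in $[-1,1]$. The sequence is fixed before play. The players choose a mixed profile $\boldsymbol x_t$, and player $i$ observes only $F_{i,t}(\boldsymbol x_t)$, where
$$F_{i,t}(\boldsymbol x):=\big(u_{i,t}(a,\boldsymbol x_{-i})\big)_{a\in\mathcal A_i}.$$
Learners may use unlimited computation, private randomness and a shared random seed.

A game is *polymatrix* if each utility has the form $\sum_j u_{ij}(a_i,a_j)$. It is *acyclic* if the utility of player $i$ depends only on players $1,\dots,i$. This order is fixed and known.

**Definition 2.1.** The *gap* of player $i$ and the *average Nash gap* are
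$$g_{i,t}(\boldsymbol x):=\max_aF_{i,t}(\boldsymbol x)_a-\langle\boldsymbol x_i,F_{i,t}(\boldsymbol x)\rangle,\qquad \overline{\mathrm{Gap}}:=\frac1T\,\mathbb E\sum_{t=1}^T\sum_{i=1}^Ng_{i,t}(\boldsymbol x_t).$$
The gap of a profile is the sum of the players' gaps.

A player's gap is $2$-Lipschitz in its feedback vector and $O(1)$-Lipschitz in the profile. We use both facts without comment.

**Payoff variation.** Let $D_t:=\max_i\|u_{i,t}-u_{i,t-1}\|_{\max}$ and $V_T:=\sum_{t=2}^TD_t^2$. The *drift* over an interval is the sum of its $D_t$. Given a budget $V\ge V_T$, put $\delta:=\sqrt{V/T}$. By Cauchy–Schwarz,
$$\sum_tD_t\le\delta T.\tag{1}$$
The drift is *even* if $D_t\le\delta$ for all $t$. Statements about a budget assume that $V\ge1$ and that $V/T$ is below a constant depending on $N$ and $n$.

## 3 Information-Theoretic Bounds

We first record what communication would allow. The argument chases consistent models, as in Ho et al. (2021).

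**Observation 3.1.** *Players who pool their feedback can achieve $\overline{\mathrm{Gap}}=O(\sqrt{V/T})$.*

*Proof.* In every fixed dimension, there is a deterministic online algorithm that picks a point from each of a sequence of closed convex sets, and moves at most a constant times as far as any feasible sequence with the same start (Bubeck et al., 2019). Start it at the zero game. After round $t$, give it the set of games consistent with that round's feedback, and let $\hat u_t$ be its choice. The true games are feasible, so its total movement is $O(1+\delta T)$.

In round $t$, play a Nash equilibrium of $\hat u_{t-1}$. The gap of this profile is the same in $u_t$ and $\hat u_t$, so it is at most $2N\|\hat u_t-\hat u_{t-1}\|_{\max}$. Sum over $t$. □

From now on the players cannot communicate.

### 3.1 Information-theoretic upper bound

**Theorem 3.2.** *Let $d=2$ for polymatrix games and $d=N$ for general games. Suppose that $V$ is known.*

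1. *Under even drift, deterministic learners achieve $\overline{\mathrm{Gap}}=\widetilde O\big((V/T)^{(d+1)/(4d)}\big)$.*
2. *Under $V_T\le V$ alone, learners with shared randomness achieve $\overline{\mathrm{Gap}}=\widetilde O\big((V/T)^{(d+1)/(4d+1)}\big)$.*

*Proof sketch.* The players estimate the feedback at any profile by moving a small distance $\beta$ toward it and extrapolating. This lets them learn a coarse model and send bits along strong influences. They then search for an accurate equilibrium among the $O(\beta)$-equilibria of the model. If a weak influence spoils the search, they have found two cheap profiles that someone can tell apart, and hence a new channel. Fewer than $N^2$ channels can be added. The procedure is repeated once per block. Appendix A.1 has the full proof. □

We make no claim about the running time of these learners.

### 3.2 Information-theoretic lower bound

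Every player has actions $\{0,1\}$, and $x_i$ denotes its probability of action $1$. Action $0$ pays zero. The payoff $c_i$ of action $1$ is called the player's *slope*, so that
$$g_i=|c_i|\cdot\big|x_i-\mathbf 1[c_i>0]\big|.\tag{2}$$

Fix integers $k,h\ge1$ and $L\ge0$, and reals $\delta>0$, $s\in(0,1/8]$ and $w\in[0,1]$. Put
$$\epsilon:=\frac{\delta h}{256},\qquad\rho:=\frac{\delta h^2}{4s}.$$
The parameters are *admissible* if
$$\rho\le\tfrac18,\qquad hs\,\epsilon^{1-2^{-L}}\le2^{-15},\qquad 4h\le T.\tag{3}$$

Divide time into blocks of length $4h$. Independently draw a uniform sign $\sigma_b$ for each block, thresholds $\theta_1,\dots,\theta_{L+1}$ uniform on $[1/4,3/4]$, and noise $\xi_t$ uniform on $[-\rho^k,\rho^k]$ for each round. If $t$ is the $\ell$-th round of block $b$, the slopes are as follows.

| Player | Slope |
|---|---|
| Driver $0$ | $\sigma_b\,\delta\min\{\ell,4h-\ell\}$ |
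| Relay $j=1,\dots,L$ | $x_{j-1}-\theta_j$ |
| Each of $2k-1$ senders | $x_L-\theta_{L+1}$ |
| Receiver | $w\,(\mathrm{Maj}-\tfrac12+\xi_t)$ |

Here $\mathrm{Maj}$ is the probability that at least $k$ senders play $1$. The slopes are multilinear, so they define finite games with $L+2k+1$ players. These games are acyclic in the listed order, and polymatrix when $k=1$. For admissible parameters, all payoffs lie in $[-1,1]$ and
$$D_t\le\max\{\delta,\,2w\rho^k\}.\tag{4}$$

Call all players except the receiver *upstream*. Their play depends on neither $w$ nor $\xi$.

**Proposition 3.3.** *Fix admissible $k,h,L,\delta,s$ and any learners. In expectation over the construction, at least one of the following holds.*

1. *The sum of the upstream gaps averages at least $\epsilon/2$ per round.*
2. *For every $w\in[0,1]$, the receiver's gap averages at least $w/(200h)$ per round.*

*Proof sketch.* If the upstream gaps are small, the senders must follow the driver's sign. The random thresholds keep them away from indifference, so their total deviation from best responses in a typical block is at most $\rho$. Taking the majority shrinks this signal to $\rho^k$, which the noise hides. The receiver therefore cannot anticipate the first round in which the sign matters. Appendix A.2 has the full proof. □

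**Theorem 3.4.** *Let $k\ge1$ and $N\ge2k+1+\lfloor\log_2(k+2)\rfloor$. For any learners, even ones that know $V$ and $T$, some sequence of acyclic two-action games with even drift has*
$$\overline{\mathrm{Gap}}=\Omega\Big((V/T)^{\frac14+\frac1{4k+4}}\Big).$$
*In particular, acyclic polymatrix games with four players force $\Omega((V/T)^{3/8})$. With three players they force $\Omega((V/T)^{2/5})$.*

*Proof.* Give any surplus players zero utility. Take $w=\delta/(2\rho^k)$, so that the drift is even by (4). Set
$$L=\lfloor\log_2(k+2)\rfloor,\qquad s=\tfrac18,\qquad h=\lceil\delta^{-k/(2k+2)}\rceil.$$
Then $\rho$ and $w$ are $\Theta(\delta^{1/(k+1)})$, while $\epsilon$ and $w/h$ are $\Theta(\delta^{(k+2)/(2k+2)})$. Also,
$$h\epsilon^{1-2^{-L}}=\Theta\Big(\delta^{(2-(k+2)2^{-L})/(2k+2)}\Big),$$
which tends to zero because $2^{L+1}>k+2$. Since $T\ge\delta^{-2}$, condition (3) holds for small $\delta$. Either case of Proposition 3.3 gives the bound in expectation, and hence for some fixed sequence.

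For three players take $k=1$, $L=0$, $h=\lceil\delta^{-1/5}\rceil$ and $s=2^{-15}/h$. Then $\rho=\Theta(\delta^{2/5})$ and $w=\Theta(\delta^{3/5})$. Condition (3) holds, and both $\epsilon$ and $w/h$ are $\Theta(\delta^{4/5})$. □

**Remark 3.5.** The same bounds hold for multiplayer zero-sum games with one more player. Add a passive player who receives minus the sum of the other utilities, and rescale. The resulting games are neither team games nor zero-sum polymatrix games.

Let $\gamma_N$ be the supremum of the exponents $\gamma$ such that, for every $n$, learners given $V$ can guarantee $\overline{\mathrm{Gap}}=O((V/T)^\gamma)$ in $N$-player games.

**Corollary 3.6.** *We have $\frac14+\frac3{16N+4}\le\gamma_N\le\frac14+\frac{1+o(1)}{2N}$ and $\gamma_3\le\frac25$.*

*Proof.* Use Theorem 3.2 with $d=N$, and Theorem 3.4 with $k=N/2-O(\log N)$ or with three players. □

## 4 Acyclic Games and Unknown Variation

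### 4.1 Announcing a move

In a polymatrix game, feedback is affine in the profile. One small step toward a new profile therefore announces its effect. Algorithm 1 lets each player in turn correct its strategy while later players prepare for the change. Each player stores only its own components of $\boldsymbol x$ and $\boldsymbol y$.

> **Algorithm 1** (one phase, lasting $N(N+1)/2$ rounds)
>
> **Require:** profile $\boldsymbol x$, step $\beta\in(0,1]$, tolerance $\alpha\in[0,\beta]$.
>
> For $j=1,\dots,N$:
>
> 1. Play $\boldsymbol x$. Each player $i$ records its feedback $f_i$. Set $\boldsymbol y\leftarrow\boldsymbol x$. If the gap of player $j$ under $f_j$ exceeds $\alpha$, it sets $\boldsymbol y_j$ to a best response to $f_j$.
> 2. For $i=j+1,\dots,N$, play $\boldsymbol x+\beta(\boldsymbol y-\boldsymbol x)$. Player $i$ observes $f_i'$ and forms $\hat f_i=f_i+(f_i'-f_i)/\beta$. If $\|\hat f_i-f_i\|_\infty>\beta$, it sets $\boldsymbol y_i$ to a best response to $\hat f_i$.
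> 3. Set $\boldsymbol x\leftarrow\boldsymbol y$.

**Theorem 4.1.** *In acyclic polymatrix games, learners with shared randomness achieve:*

1. *$\overline{\mathrm{Gap}}=O((V/T)^{3/8})$, if they are given a budget $V\ge V_T$;*
2. *$\overline{\mathrm{Gap}}=O\big(((1+V_T)/T)^{1/\sqrt8}\big)$, if they are given neither $V$ nor $T$.*

*Proof sketch.* With known $V$, run phases at frequency $\delta^{1/4}$ with step $\sqrt\delta$. Otherwise, run phases continually with a random step satisfying $\Pr(\beta\le b)=b^\lambda$, and tolerance $\beta^{1+\lambda}$. Extrapolation errors then cost $\delta^\lambda$ per round, and delay costs $\delta^{(1+\lambda)/(1+2\lambda)}$. These agree when $2\lambda^2=1$. Appendix B.1 has the full proof. □

### 4.2 The cost of not knowing the variation

**Theorem 4.2.** *Suppose that learners given only $T$ guarantee $\overline{\mathrm{Gap}}\le C((1+V_T)/T)^\gamma$, for a constant $C$, on every sequence of acyclic polymatrix games with four players and two actions each. Then $\gamma\le1/\sqrt8$.*

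*Proof sketch.* Upstream players cannot see how noisy the receiver's payoffs are. To meet the guarantee when there is no noise, they must keep their announcements small. They behave identically when the noise is just large enough to hide those announcements. Appendix B.2 has the full proof. □

## 5 Conclusion

Without communication, $1/4$ is the largest exponent of $V/T$ that holds for every number of players. For acyclic polymatrix games with at least four players, the optimal exponents with and without knowledge of $V$ are $3/8$ and $1/\sqrt8$.

We have not determined the constant in the $1/N$ term, or the exponent for cyclic polymatrix games with uneven drift. Our hard instances rely on one-way influence, so two-player and team zero-sum games would need a different argument.

## A Omitted Proofs of Section 3

### A.1 Proof of Theorem 3.2

We first treat a fixed game with perturbed feedback.

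**Lemma A.1.** *Let $\nu>0$ be sufficiently small and put $\beta=\nu^{1/d}$. There is a deterministic procedure of fixed length $Q=O(\log^2(1/\nu))$ with the following property. Suppose that all feedback is within $\nu$ of the feedback in a fixed game $u$ of the given class, and that the starting profile $\boldsymbol x$ has gap $r$ in $u$. Then every profile played has gap at most $r+O(\beta)$ in $u$, and the output has gap $O(\nu)$ in $u$.*

*Proof.* Call a profile *cheap* if its gap is at most $r+O(\beta)$. Write $F_i$ for the feedback in $u$. All choices follow fixed rules, and all loops and messages are padded to fixed lengths. A player who meets an inconsistency plays a default action. This cannot happen under the hypothesis.

**Step 1: a coarse model.** To *preview* a profile $\boldsymbol z$, play $\boldsymbol x+j\beta(\boldsymbol z-\boldsymbol x)$ for $j=0,\dots,d-1$. These profiles are cheap. Along this line, $F_i$ is a polynomial of degree at most $d-1$. Lagrange extrapolation therefore recovers $F_i(\boldsymbol z)$ with error at most
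$$\zeta:=d\nu\beta^{-(d-1)}=d\beta.$$

Preview all pure profiles, so that each player has a table within $\zeta$ of its utility. For $j\ne i$, draw an edge $j\to i$ if changing only $j$'s action alters some entry of $i$'s table by more than $4\zeta$. Player $i$ fixes the actions of all other players who are not its in-neighbours, and rounds the resulting table to multiples of $\nu$. This gives a utility $\hat u_i$ that depends only on $i$ and its in-neighbours, and is within $\kappa:=5N\zeta$ of $u_i$.

Call a directed graph *usable* if each player knows its in-edges and there is a routine of $O(1)$ cheap rounds in which every player sends a bit to its out-neighbours.

The graph just drawn is usable. To send a bit from $j$, go through all pairs of pure profiles that differ only at $j$, and preview the first or second profile according to the bit. Only $j$ needs to know which. Each out-neighbour decodes from the pair that witnessed its edge, since the new estimate is within $2\zeta$ of exactly one of the two table entries.

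**Step 2: stages.** We run $N^2$ stages. Each begins with a usable graph $G$ and may add edges.

By relaying, a player can *announce* a message to all its descendants, using $O(1)$ rounds per bit. At the start of a stage, everyone announces its coarse utility and its in-edges. Each player then knows these data for all its ancestors, including itself.

The strongly connected components of $G$ are called *groups*. Rank them lexicographically by the pair (number of ancestors, least member), and number the possible ranks $1,\dots,N^2$. Each player knows the ranks of its ancestors. Edges between groups go from lower to higher rank.

A *prefix* assigns strategies to the groups up to some rank. Its *completion* goes through the remaining groups in order. It gives each a Nash equilibrium of the game that $\hat u$ induces on that group, given its ancestors' strategies. A player's component of a completion depends only on the data of its ancestors.

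In Steps 3 and 4, players take *readings*. A raw reading is the feedback rounded to a multiple of $\nu$, so its error is at most $2\nu$. In stage $m\ge2$, a player keeps its reading from the same position of stage $m-1$ if the new raw reading is within $(4m-4)\nu$ of it. Otherwise it uses the raw reading.

By induction, readings in stage $m$ have error at most $(4m-2)\nu\le\eta:=4N^2\nu$. If the same profile is played at the same position of two consecutive stages, the reading is unchanged.

**Step 3: one turn for each rank.** Consider the turn of a group $C$ of rank $c$. Use a fixed grid of $\nu^{-O(1)}$ joint strategies of $C$, such that every joint strategy has at least one and at most $O(1)$ grid points at $\ell_1$-distance less than $\nu$. Earlier groups have already adopted and announced grid strategies $\boldsymbol y$.

For a grid point $\boldsymbol z$, let $p(\boldsymbol z)$ be the completion of $(\boldsymbol y,\boldsymbol z)$, and put
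$$\Phi(\boldsymbol z):=\big(F_i(p(\boldsymbol z))\big)_{i\in C}.$$
Define $\hat\Phi$ in the same way from $\hat u$. It is known to $C$ and is within $\kappa$ of $\Phi$. It is also $O(1)$-Lipschitz, because the coarse utilities of $C$ ignore later groups.

The function $\Phi$ is determined by $G$, $\hat u$, $\boldsymbol y$ and $u$. Enumerate all possibilities for these, with $u$ rounded to multiples of $\nu$. This yields $\nu^{-O(1)}$ candidate functions, one of which, $\Phi^\circ$, is everywhere within $\nu$ of $\Phi$. Discard the candidates that are not everywhere within $\kappa+\nu$ of $\hat\Phi$. The group then repeats the following loop.

1. Let $M$ be the coordinatewise median of the remaining candidates. For any joint strategy $\boldsymbol v$, let $\bar M(\boldsymbol v)$ be the average of the $M(\boldsymbol z)$ with weights proportional to $(\nu-\|\boldsymbol v-\boldsymbol z\|_1)_+$. This function is continuous.
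2. Choose $\boldsymbol v$ such that each $\boldsymbol v_i$ is a best response to $\bar M_i(\boldsymbol v)$. It exists by Brouwer's theorem, applied to the Euclidean projection of $\boldsymbol v+\bar M(\boldsymbol v)$ onto the joint strategies. Let $Z$ be the set of grid points at distance less than $\nu$ from $\boldsymbol v$.
3. For each $\boldsymbol z\in Z$, announce $\boldsymbol z$, play $p(\boldsymbol z)$, and announce the readings of the members of $C$.
4. If some reading differs from $M(\boldsymbol z)$ by more than $2\eta$ in a coordinate, discard every candidate that differs from that reading by more than $2\eta$, and repeat. Otherwise stop.

Players who are not descendants of $C$ need no announcement, since they play their part of the completion of $\boldsymbol y$. At an unused rank, everyone does so.

For $\boldsymbol z\in Z$ we have $\hat\Phi(\boldsymbol z)=\bar M(\boldsymbol v)+O(\beta)$. So the members of $C$ have gap $O(\beta)$ in $\hat u$ at $p(\boldsymbol z)$. The same holds for earlier groups by induction, and later groups have gap zero in $\hat u$. Hence $p(\boldsymbol z)$ is cheap.

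Each repetition removes at least half of the candidates and keeps $\Phi^\circ$. The loop therefore stops within $O(\log(1/\nu))$ iterations. At that point, $M$ is within $3\eta$ of $\Phi$ on $Z$. The group adopts some $\boldsymbol z^*\in Z$ and announces $\boldsymbol z^*$ and $Z$. Since $\boldsymbol v_i$ is a best response to $\bar M_i(\boldsymbol v)$, every $i\in C$ satisfies
$$g_i(p(\boldsymbol z^*))=O\Big(\nu+\max_{\boldsymbol z\in Z}\|F_i(p(\boldsymbol z))-F_i(p(\boldsymbol z^*))\|_\infty\Big).\tag{5}$$

**Step 4: tests for new edges.** For $\boldsymbol z\in Z$ and $c\le e\le N^2$, consider the prefix that gives $\boldsymbol y$ to earlier groups, $\boldsymbol z^*$ to $C$, and to ranks $c+1,\dots,e$ their strategies in $p(\boldsymbol z)$. Let $q(\boldsymbol z,e)$ be its completion. Then $q(\boldsymbol z,c)=p(\boldsymbol z^*)$, and $q(\boldsymbol z,N^2)$ is within $2\nu$ of $p(\boldsymbol z)$.

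The turn ends with the following pairs of profiles, called *tests*:

- (a) the completion of $\boldsymbol y$ and $p(\boldsymbol z^*)$, owned by rank $c$;
- (b) $q(\boldsymbol z,e-1)$ and $q(\boldsymbol z,e)$, owned by rank $e$, for each $\boldsymbol z\in Z$ and $e>c$.

Every player can compute its own components from the announcements. The profiles are cheap, because in $\hat u$ the groups up to rank $c$ have gap $O(\beta)$ and later groups have gap $O(\nu)$. The two profiles of a test differ only on the owning group and its descendants. They coincide if the owning rank is unused.

Play both profiles of every test. Let $j$ be the owner's least member, which everyone can read from the rank. If the two readings of a player $i\ne j$ differ by more than $4\eta$, add the edge $j\to i$ at the end of the stage.

The enlarged graph is usable. First, $j$ announces its bit through the old graph. Then, in each test owned by $j$'s group, everyone plays the profile selected by the bit. Only descendants of $j$ need to know which profile that is. Player $i$ decodes by comparing its feedback with its two stored readings.

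**Step 5: the output.** Suppose that a stage adds no edge, and let $i\in C$. No later group has an edge to $i$, so every test owned by a later rank changes $F_i$ by at most $6\eta$.

Chaining the tests (b) shows that the maximum in (5) is $O(\nu)$. The tests (a) of later turns lead from $p(\boldsymbol z^*)$ to the profile of all adopted strategies, and leave $i$'s strategy fixed. That profile therefore has gap $O(\nu)$.

There are at most $N(N-1)$ edges, so some stage adds none. By the rule for readings, every later stage makes the same choices and adds none either. Output the profile adopted in the last stage.

In total there are $O(\log(1/\nu))$ announcements of $O(\log(1/\nu))$ bits each, which gives the bound on $Q$. □

*Proof of Theorem 3.2.* Divide time into blocks of length $H$. At the start of each block, run Lemma A.1 from the previous output, and hold the new output for the rest of the block. Both choices of $H$ below exceed $Q$ for small $\delta$.

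A run *succeeds* if the drift during it is at most $\nu$. The lemma then applies with $u$ the first game of the block. If the runs of a block and of its predecessor both succeed, the total gap in the block is
$$O\big(Q\beta+H\nu+H\cdot(\text{drift over the two blocks})\big).$$
Any other block costs $O(H)$. Let $B$ be the number of failed runs. By (1), and since $1/T\le\delta$,
$$\overline{\mathrm{Gap}}=O\Big(\frac{Q\beta}H+\nu+H\delta+\frac{H\,\mathbb EB}T\Big).\tag{6}$$

For part 1, take $\nu=K\delta\log^2(1/\delta)$, with the constant $K$ large enough that $Q\delta\le\nu$. Then no run fails. With $H=\lceil\delta^{-(d-1)/(2d)}\rceil$, the bound (6) is $\widetilde O(\delta^{(d+1)/(2d)})$.

For part 2, take
$$\nu=\delta^{3d/(4d+1)},\qquad H=\lceil\delta^{-(2d-1)/(4d+1)}\rceil.$$
Delay the first block by a shared offset uniform on $\{0,\dots,H-1\}$, at a cost of $O(H)$. Each round now lies in a run with probability at most $Q/H$. By Cauchy–Schwarz, a failed run has $\sum D_t^2>\nu^2/Q$. Hence $\mathbb EB\le Q^2V/(H\nu^2)$, and every term of (6) is $\widetilde O(\delta^{(2d+2)/(4d+1)})$. □

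### A.2 Proof of Proposition 3.3

*Proof.* Let $U_t$ be the sum of the upstream gaps, and suppose that case 1 fails. Complete blocks cover at least half of the rounds. So $\mathbb EU_t\le\epsilon$ when $t$ is a uniformly random round of a complete block. Case 2 is trivial for $w=0$, so let $w>0$.

**Step 1: the relays are rarely mixed.** For this random $t$, put
$$p_j:=\Pr\big(x_{j,t}\in(1/8,7/8)\big).$$
The threshold $\theta_{j+1}$ is independent of $x_{j,t}$ and has density $2$ on $[1/4,3/4]$. Thus, for $0<a\le1/8$,
$$\Pr\big(|x_{j,t}-\theta_{j+1}|<a\big)\le4ap_j.\tag{7}$$

By (2), a relay whose strategy is in $(1/8,7/8)$ and whose slope has magnitude at least $a$ has gap at least $a/8$. Markov's inequality and (7) give
$$p_j\le8\epsilon/a+4ap_{j-1}.$$
Starting from $p_0\le1$ and taking $a=\epsilon^{2^{-j}}/8$, we obtain by induction
$$p_j\le128\,\epsilon^{1-2^{-j}}.\tag{8}$$

**Step 2: two runs of one block.** Choose a uniformly random complete block $b$. Condition on $b$, all the learners' random seeds, the thresholds, and all signs except $\sigma_b$. The two values of $\sigma_b$ then give two deterministic upstream trajectories, marked $+$ and $-$, which agree before the block.

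Call the conditioning *good* if
$$\sum_{t\in b}(U_t^++U_t^-)\le\frac{\delta h^2}4\qquad\text{and}\qquad|x_{L,t}^\pm-\theta_{L+1}|\ge s\ \text{ for all }t\in b.\tag{9}$$
The sum has expectation at most $8h\epsilon=\delta h^2/32$, so the first condition fails with probability at most $1/8$. By (7), (8) and (3), the second fails with probability at most $8h\cdot4sp_L\le1/8$. The conditioning is therefore good with probability at least $3/4$. Fix a good one.

Let $z_t^\pm\in\{0,1\}$ be the senders' common best response. By (9), one of the $2h+1$ rounds with $h\le\ell\le3h$ satisfies
$$U_t^++U_t^-\le\delta h/8\le1/128,$$
where we used $\delta h\le\delta h^2=4s\rho\le1/16$.

In that round the driver's slope has magnitude at least $\delta h$. So $x_{0,t}^+\ge7/8$ and $x_{0,t}^-\le1/8$ by (2). The next player's slope is then at least $1/8$ in the first run and at most $-1/8$ in the second. By (2) again, the same two bounds pass to every relay. Hence $z_t^+=1$ and $z_t^-=0$.

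We may thus define $\tau$ as the first round of the block with $z_\tau^+\ne z_\tau^-$. It is determined by the conditioning.

**Step 3: the receiver gets little warning.** Let $e_t^\pm$ be the sum over senders of $|x_{i,t}^\pm-z_t^\pm|$. By (2) and (9),
$$\sum_{t\in b}(e_t^++e_t^-)\le\frac{\delta h^2}{4s}=\rho.$$
The majority differs from $z_t^\pm$ only if at least $k$ senders play the other action. A union bound over sets of $k$ senders gives $|\mathrm{Maj}_t^\pm-z_t^\pm|\le(e_t^\pm)^k$. Therefore
$$\sum_{t\in b}\Big(|\mathrm{Maj}_t^+-z_t^+|+|\mathrm{Maj}_t^--z_t^-|\Big)\le\rho^k.\tag{10}$$

In each run, the slopes that the receiver observes are independent and uniform on intervals of length $2w\rho^k$. The intervals coincide before the block. Within the block, $z_t^+=z_t^-$ for $t<\tau$. By (10), the two laws of the receiver's observations before $\tau$ have total variation distance at most
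$$\sum_{t\in b,\ t<\tau}\frac{|\mathrm{Maj}_t^+-\mathrm{Maj}_t^-|}{2\rho^k}\le\frac12.$$
Its expected strategies in round $\tau$ consequently differ by at most $1/2$.

In round $\tau$, its slope is at least $w(1/2-2\rho^k)\ge w/4$ in one run and at most $-w/4$ in the other. By (2), its expected gaps in the two runs sum to at least $w/8$.

Averaging over the sign and the conditioning gives at least $3w/64$ per complete block. There are at least $T/(8h)$ complete blocks, so the receiver's average gap is at least $3w/(512h)\ge w/(200h)$. □

## B Omitted Proofs of Section 4

### B.1 Proof of Theorem 4.1

For one phase, let $r$ be the largest player gap of the starting profile in the phase's first game. Let $r'$ be the largest player gap of the final profile in the game that follows the phase. Let $\nu$ be the drift between these two games.

**Lemma B.1.** *In acyclic polymatrix games, a phase of Algorithm 1 satisfies*
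$$r'\le\min\{r,\alpha\}+O(\nu)+\alpha\,\mathbf 1[\beta^2<\nu],\tag{11}$$
*and the total gap incurred during it is*
$$O\big(r+\min\{1,\nu/\beta\}+\beta\,\mathbf 1[\alpha<r+2\nu]\big).\tag{12}$$

*Proof.* We measure gaps in the first game of the phase, which changes them by $O(\nu)$.

After iteration $j$, player $j$ has gap at most $\alpha+O(\nu)$. Players $1,\dots,j$ do not move again, so by acyclicity this bound persists. Hence $r'\le\alpha+O(\nu)$.

In line 2, feedback is affine, so $\hat f_i=F_i(\boldsymbol y)+O(\nu/\beta)$. This vector depends only on components of $\boldsymbol y$ that are already final for the iteration. If player $i$ updates, its new gap is $O(\nu/\beta)$. If it does not, its gap grows by $O(\beta+\nu/\beta)$. Each profile played is within $O(\beta)$ of the current $\boldsymbol x$, and all gaps are bounded. The total gap is therefore
$$O(r+\beta+\min\{1,\nu/\beta\}).$$

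If nobody updates, the players hold $\boldsymbol x$ throughout. Then $r'\le r+2\nu$ also holds, the total gap is $O(r+\min\{1,\nu\})$, and both claims follow.

Otherwise consider the first update, before which only $\boldsymbol x$ has been played. If it occurs in line 1, then $\alpha<r+2\nu$. If it occurs in line 2, then $\beta^2<\nu$, and so $\beta\le\min\{1,\nu/\beta\}$. In either case, the general bounds on $r'$ and on the total gap imply (11) and (12). □

*Proof of Theorem 4.1.* Divide time into slots of $N(N+1)/2$ rounds, and define $r_m$ and $\nu_m$ for slot $m$ as above. An incomplete final slot costs $O(1)$.

**Known budget.** Take $\beta=\sqrt\delta$ and $\alpha=0$. In each slot, use a shared coin to run a phase with probability $p=\delta^{1/4}$, and otherwise hold the current profile. By (11),
$$\mathbb Er_{m+1}\le(1-p)\,\mathbb Er_m+O(\nu_m).$$
Since $\delta T\ge1$, inequality (1) gives $\sum_m\mathbb Er_m=O(\delta T/p)$. By (12),
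$$\overline{\mathrm{Gap}}=O(\delta/p+p\beta+p\delta/\beta)=O(\delta^{3/4}).$$

**Unknown budget.** Let $\lambda=1/\sqrt2$. Run a phase in every slot, with independent shared steps satisfying $\Pr(\beta_m\le b)=b^\lambda$ on $(0,1]$, and with $\alpha_m=\beta_m^{1+\lambda}$.

For the analysis put $\delta=\sqrt{(1+V_T)/T}$, so that (1) holds and $\delta T\ge1$. We may assume $\delta\le1$. Integrating against the density $\lambda b^{\lambda-1}$ gives, for $a,\nu\ge0$,
$$\mathbb E\big[\beta\,\mathbf 1[\alpha<a]\big]\le a,\qquad\mathbb E\min\{1,\nu/\beta\}=O(\nu^\lambda),\qquad\mathbb E\big[\alpha\,\mathbf 1[\beta^2<\nu]\big]\le\nu.\tag{13}$$
The last bound uses $(1+2\lambda)/2\ge1$.

The step $\beta_m$ is independent of $r_m$, and $\nu_m$ is deterministic. By (12) and (13), the expected total gap is
$$O\Big(1+\sum_m\big(\mathbb Er_m+\nu_m+\nu_m^\lambda\big)\Big).$$
By (1) and concavity, the terms other than $\mathbb Er_m$ contribute $O(T\delta^\lambda)$.

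Let $W=\lceil\delta^{\lambda-1}\rceil$. For $m>W$, iterating (11) and applying (13) yields
$$\mathbb Er_m\le\mathbb E\min_{m-W\le j<m}\alpha_j+O\Big(\sum_{j=m-W}^{m-1}\nu_j\Big).$$
Each $\alpha_j$ is an independent uniform variable on $(0,1]$ raised to the power $1+1/\lambda$. The expected minimum is therefore
$$O(W^{-1-1/\lambda})=O\big(\delta^{(1-\lambda^2)/\lambda}\big)=O(\delta^\lambda).$$
Summing over $m$ gives
$$\sum_m\mathbb Er_m=O(W+T\delta^\lambda+W\delta T)=O(T\delta^\lambda).$$
Thus $\overline{\mathrm{Gap}}=O(\delta^\lambda)$, and $\lambda/2=1/\sqrt8$. □

### B.2 Proof of Theorem 4.2

*Proof.* Suppose that $\gamma>1/\sqrt8$. Since $(1+V_T)/T\le4$, we may decrease $\gamma$ at the cost of changing $C$. So assume that $\lambda:=2\gamma$ lies in $(1/\sqrt2,1)$.

Use the construction of Section 3.2 with
$$k=L=1,\qquad s=\tfrac18,\qquad\delta=T^{-1/2},\qquad h=\lceil K\delta^{\lambda-1}\rceil,$$
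where $K>1024C$ is a constant. As $T\to\infty$, both $\rho=\Theta(\delta^{2\lambda-1})$ and $h\sqrt\epsilon=\Theta(\delta^{3\lambda/2-1})$ tend to zero, because $\lambda>2/3$. The parameters are therefore admissible for large $T$.

With $w=0$, every sequence has $V_T\le1$. The assumed guarantee then gives $\overline{\mathrm{Gap}}\le2C\delta^\lambda<\epsilon/2$. So case 1 of Proposition 3.3 fails, and case 2 holds.

With $w=1$, the same learners therefore have expected average gap at least $1/(200h)=\Omega(\delta^{1-\lambda})$. By (4), every sequence now satisfies $(1+V_T)/T=O(\rho^2)$. The guarantee bounds the gap by $O(\rho^\lambda)=O(\delta^{\lambda(2\lambda-1)})$.

Letting $T\to\infty$ forces $1-\lambda\ge\lambda(2\lambda-1)$, that is, $2\lambda^2\le1$. This contradicts $\lambda>1/\sqrt2$. □
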